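\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\Gl}{Gl}
\DeclareMathOperator{\Or}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Real eigenvalues of multiplicative Brownian motion]{Real eigenvalues of multiplicative matrix Brownian motion and annihilating Brownian motions}
\author{Claude}
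\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The logarithmic singular values of Brownian motion in $\Gl(N,\mathbb C)$ are distributed as non-colliding Brownian motions started from equally spaced points. This fact lies behind the Auer--Voit formula for the free positive multiplicative Brownian motion. We prove a counterpart for the real eigenvalues of the Brownian motion $(G_s)_{s\ge0}$ in $\Gl(N,\R)$. If $U$ is an independent Haar orthogonal matrix, then for every $N$ and every fixed $s$ the real eigenvalues of $G_sU$ are distributed as annihilating geometric Brownian motions started from a geometric progression with random signs.

For $G_s$ itself we obtain an exact formula for signed correlation functions of even order, and we let $N\to\infty$ with $s=t/N$ and $t$ fixed. There are then asymptotically $c(t)\sqrt N$ real eigenvalues, with an explicit $c(t)$. The positive ones, and for $t>4$ also the negative ones, are log-uniformly distributed and have the local statistics of the real Ginibre ensemble in the bulk and at the edge. The probability that $G_{t/N}$ has no real logarithm tends to one for $t>4$ and decays at an explicit exponential rate for $t<4$.
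\end{abstract}

\maketitle

\section{Introduction}

Let $(Z_s)_{s\ge0}$ be an $N\times N$ matrix of independent standard real Brownian motions. The {\it Brownian motion in $\Gl(N,\R)$} solves the Stratonovich equation
$$
dG_s=(\circ\, dZ_s)\,G_s\,,\qquad G_0=I\,.
$$
It models long products of independent real matrices close to the identity. Placing the noise on the right gives the same law at each fixed time, and the It\^o solution is $e^{-s/2}G_s$. Free probability describes the regime $s=t/N$, $N\to\infty$.

The complex version of this process is well understood on the global scale. Its singular values lead to the law $\nu_t$ of the free positive multiplicative Brownian motion. Auer and Voit \cite{AV} found that
$$
\nu_t=\exp\big(\mu_{\operatorname{sc},2\sqrt t}\boxplus\operatorname{Unif}_{[-t/2,t/2]}\big)\,,
$$
and Auer \cite{A} gave a proof by moments. The identity comes from an exact statement for finite $N$. After a linear rescaling, the logarithmic singular values at time $s$ are distributed as $N$ {\it non-colliding} Brownian motions which run for time $s$ from the points $s\rho_j$, where
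$$
\rho_j:=\tfrac{N+1}{2}-j\,,\qquad j=1,\dots,N\,.
$$
The eigenvalues of the complex process converge to a Brown measure \cite{BCKP}. This measure was computed in \cite{DHK}, and its support closes around the origin at $t=4$.

A real matrix also has {\it real} eigenvalues, which are too few to be seen by the Brown measure. A real Ginibre matrix has about $\sqrt{2N/\pi}$ of them \cite{EKS}. Their local limits were computed in \cite{FN,BS}, and comparison of the formulas showed that these limits agree with systems of annihilating Brownian motions \cite{TZ1,GPTZ}. For products of real Ginibre matrices see \cite{F,FI,FS,AB}. These results use the invariance of the ensemble under multiplication by orthogonal matrices, which $G_s$ does not have.

In this paper we study the real eigenvalues of $G_s$. Our first result says that the points $s\rho_j$ govern them as well, with annihilation in place of non-collision. Fix $s>0$, and take independent uniform signs $\varepsilon_j$ and independent standard Brownian motions $B_j$. Let $N$ particles move along the paths
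\begin{equation}\label{eq_particles}
y_j(r):=\varepsilon_j\exp\big(s\rho_j+B_j(r)\big)\,,\qquad 0\le r\le s\,,
\end{equation}
and remove any two particles at the moment they meet.

\begin{theorem}\label{thm_exact}
Let $N\ge1$, $s>0$, and let $U$ be Haar distributed in $\Or(N)$ and independent of $G_s$. Then the set of real eigenvalues of $G_sU$ has the same law as the set of positions of the particles \eqref{eq_particles} which are alive at time $s$. If $U$ is Haar distributed in $\SO(N)$, the same holds with the signs conditioned on $\varepsilon_1\cdots\varepsilon_N=1$.
\end{theorem}

For long times the factor $U$ can be dropped. This locates the time at which the whole spectrum becomes real, a phenomenon studied for Ginibre products of fixed size in \cite{F}.

\begin{corollary}\label{cor_long}
\begin{enumerate}
\item For $U$ Haar distributed in $\Or(N)$, the expected number of real eigenvalues of $G_sU$ equals $1+(N-1)\erf(\sqrt s/2)$.
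\item If $N\to\infty$ and $Ns/\log N\to\infty$, then the total variation distance between the real spectrum of $G_s$ and the particle system with $\varepsilon_1\cdots\varepsilon_N=1$ tends to zero.
\item If $s=4\log N-2\log\log N+u$ with $u\in\R$ fixed, then the number of non-real conjugate pairs of eigenvalues of $G_s$ converges in law to a Poisson variable with mean $e^{-u/4}/(2\sqrt\pi)$.
\end{enumerate}
\end{corollary}

In the free regime $s=t/N$ the initial condition is not forgotten, and most of our work concerns this case. Define $E_+>0$ for $t>0$, and $E_->0$ for $t>4$, by
$$
2E_+\tanh(E_+/2)=t\,,\qquad 2E_-\coth(E_-/2)=t\,,\qquad\text{and put}\quad \kappa_\pm:=\frac1t+\frac{E_\pm^2}{t^2}-\frac14>0\,.
$$
For $J\subset\R$ let $n_\pm(J)$ be the number of eigenvalues of $G_{t/N}$ of the form $\pm e^x$ with $x\in J$, and let $n_\pm:=n_\pm(\R)$.

\begin{theorem}\label{thm_global}
Fix $t>0$ and let $N\to\infty$.
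\begin{enumerate}
\item For the sign $+$, and if $t>4$ also for the sign $-$, every interval $J\subset\R$ satisfies
$$
\frac{n_\pm(J)}{\sqrt N}\longrightarrow\sqrt{\frac{\kappa_\pm}{4\pi}}\;\big|J\cap[-E_\pm,E_\pm]\big|\qquad\text{in }L^2\,.
$$
\item If $t=4$, then $\E n_-$ stays bounded.
\item If $t<4$, then
$$
\PP(n_->0)=e^{-N\mathcal I(t)+O(\log N)}\,,\qquad \mathcal I(t):=\max_{0\le v<\pi}\Big(\frac{v^2}{2t}+\log\cos\frac v2\Big)>0\,.
$$
\end{enumerate}
\end{theorem}

An invertible real matrix with simple spectrum is the exponential of a real matrix if and only if it has no negative eigenvalue \cite{C}. Hence $t=4$ is a sharp threshold for the existence of a real logarithm of $G_{t/N}$. As $t\to0$, the limit $E_+\sqrt{\kappa_+/\pi}$ of $n_+/\sqrt N$ tends to the constant $\sqrt{2/\pi}$ of \cite{EKS}. The log-uniform shape agrees with Tarnowski's prediction \cite{T} that the real density is proportional to the square root of the complex one.

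To describe the local limits, start two independent standard Brownian motions at points $a\ge b$. Let $F_{\rm bulk}(a,b)=\erfc((a-b)/2)$ be the probability that they meet by time $1$. Let $F_{\rm edge}(a,b)$ be the probability that they meet by time $1$ or are both positive at time $1$. For either choice of $F$, let $\Xi$ be the simple point process with
\begin{equation}\label{eq_parity}
\E\prod_{i=1}^{k/2}(-1)^{\Xi((a_{2i},a_{2i-1}])}=\Pf\big[F(a_i,a_j)\big]_{1\le i<j\le k}\qquad(k\text{ even},\ a_1\ge\dots\ge a_k)\,.
\end{equation}
The processes $\Xi_{\rm bulk}$ and $\Xi_{\rm edge}$ describe annihilating Brownian motions at time $1$ under the maximal entrance law on $\R$ and on $(-\infty,0]$, respectively. Up to scale, they are the bulk and edge limits of the real eigenvalues of the real Ginibre ensemble \cite{TZ1,GPTZ}.

\begin{theorem}\label{thm_local}
Fix $t>0$ and the sign $+$, or $t>4$ and the sign $-$. Let $\pm e^{x_1},\pm e^{x_2},\dots$ be the eigenvalues of $G_{t/N}$ of this sign, and let $\Xi_N$ consist of the points $\sqrt{\kappa_\pm N}\,(x_i-x_0)$.
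\begin{enumerate}
\item For fixed $x_0\in(-E_\pm,E_\pm)$, the process $\Xi_N$ converges in law to $\Xi_{\rm bulk}$.
\item For $x_0=E_\pm$, it converges in law to $\Xi_{\rm edge}$, and its largest point converges in law to the largest point of $\Xi_{\rm edge}$.
\end{enumerate}
\end{theorem}

The edge $-E_\pm$ is covered by symmetry, since $(G_s^{T})^{-1}$ has the law of $G_s$. We do not treat the positions of the non-real eigenvalues, or the limit law of $n_-$ at $t=4$.

All proofs use the signed correlation functions which Tribe and Zaboronski \cite{TZ2} introduced for the real Ginibre ensemble. Write $\Delta(\lambda):=\prod_{i<j}(\lambda_i-\lambda_j)$. For a finite set $S\subset\R$ define the antisymmetric measure
$$
\sigma_k^S:=\sum_{\lambda_1,\dots,\lambda_k\in S\text{ distinct}}\sgn\Big(\Delta(\lambda)\prod_{i=1}^k\ \prod_{z\in S\setminus\{\lambda_1,\dots,\lambda_k\}}(\lambda_i-z)\Big)\,\delta_{\lambda}\,.
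$$
If $S$ is the real spectrum of $G_sU$, we denote by $\sigma_k(x)$ the density of $\E\sigma_k^S$ on positive tuples in the coordinates $\lambda_i=e^{x_i}$. For an $m\times m$ matrix $H$ put $\chi_H(x):=e^{-mx/2}\det(e^x-H)$, and let $\nabla g(x):=g(x-s/2)-g(x+s/2)$. Theorems \ref{thm_global} and \ref{thm_local} follow from the cases $U=\pm I$ of the next formula.

\begin{theorem}\label{thm_formula}
Let $s>0$, let $U$ be a fixed matrix with $U\in\SO(N)$ or $-U\in\SO(N)$, and let $k$ be even with $2\le k\le N-2$. Put $f(x):=e^{-x^2/(2s)}\chi_U(x)$, choose any $E\in\R$, and set
\begin{equation}\label{eq_Psi}
\Psi_r(x):=\frac{s^{-r-1}}{2\pi\ii}\int_{\re y=b}\frac{f(x)}{f(y)}\,\frac{\sinh y}{\cosh y-\cosh x}\,\frac{(E-y)^r}{r!}\,dy\,,\qquad b>|\re x|\,.
\end{equation}
Then, with the sum running over all $n_{ij}=n_{ji}\in\mathbb N_0+\frac12$, $1\le i<j\le k$,
$$
\sigma_k(x)=2^{-k}\sum_{(n_{ij})}\det\Big[\nabla^k\Psi_r\Big(x_i+s\sum_{j\ne i}n_{ij}\Big)\Big]_{1\le i\le k,\ 0\le r<k}\,.
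$$
\end{theorem}

The next section contains the proofs. The common starting point is Lemma \ref{lem_reduction}, which transfers the problem to the heat kernel of the orthogonal group. It is an instance of the classical formula for induced characters, cf.\ \cite{K} Chapter X, which here plays the role that spherical functions play in \cite{AV}.

\section{Proof of the results}

Let $\gamma_s$ be the centered normal density with variance $s$, and $\varphi:=\gamma_1$. We identify the matrix units $E_{ab}$ with right-invariant vector fields. The generator of $G$ is then
\begin{equation}\label{eq_generator}
\frac12\sum_{a,b}E_{ab}^2=\frac12\Omega+\frac12\mathcal L\,,\qquad\Omega:=\sum_{a,b}E_{ab}E_{ba}\,,\qquad\mathcal L:=\sum_{a<b}(E_{ab}-E_{ba})^2\,.
\end{equation}
Here $\Omega$ is the bi-invariant Casimir operator. Let $(Q_s)_{s\ge0}$ be the Brownian motion in $\SO(N)$ with generator $\frac12\mathcal L$ and $Q_0=I$.

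For a tuple $\bj=(j_1,\dots,j_k)$ of distinct indices in $\{1,\dots,N\}$, let $j'_1<\dots<j'_{N-k}$ be the remaining indices. Let $\sgn(\bj)$ be the sign of the permutation $(\bj,\bj')$, and let $\mu(\bj)$ be the partition with parts $\mu_l=k+l-j'_l$. We write $\ch_\mu$ for the character of $\Gl(N-k,\R)$ with highest weight $\mu$. Laplace expansion of the $N\times N$ Vandermonde determinant gives
\begin{equation}\label{eq_laplace}
\Delta(\lambda)\prod_{i=1}^k\det(\lambda_i-H)=\sum_{\bj}\sgn(\bj)\,\ch_{\mu(\bj)}(H)\prod_{i=1}^k\lambda_i^{N-j_i}\,.
\end{equation}
Haar measures of compact groups have mass one.

\begin{lemma}\label{lem_reduction}
Let $U$ be a random orthogonal matrix, independent of $G$ and $Q$, whose law is invariant under conjugation by $\Or(N)$. Let $q$ be the density of $Q_sU$ on $\Or(N)$, and $S$ the real spectrum of $G_sU$. For $1\le k\le N$ and $\epsilon\in\{\pm1\}^k$, the density of $\E\sigma_k^S$ in the coordinates $\lambda_i=\epsilon_ie^{x_i}$ is
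$$
2^{-k}\sum_{\bj}\sgn(\bj)\prod_{i=1}^k\epsilon_i^{N-j_i}\gamma_s(x_i-s\rho_{j_i})\int_{\Or(N-k)}q(\diag(\epsilon,H))\ch_{\mu(\bj)}(H)\,dH\,.
$$
\end{lemma}

\begin{proof}
Let $K:=\Or(N)$. Let $P$ be the group of invertible block upper triangular matrices $p$ with diagonal blocks $\lambda_1,\dots,\lambda_k,p'$ of sizes $1,\dots,1,N-k$, and let $M:=K\cap P$. Choose the right Haar measure $dp$ such that $dg=du\,dp$ for $g=up$ with $u\in K$.

The matrix $G_sU$ has a continuous density $\beta$ with respect to $dg$, which is invariant under conjugation by $K$. By the Gaussian upper bound for heat kernels on unimodular Lie groups \cite{VSC}, $\beta(g)$ decays faster than any power of $\|g\|+\|g^{-1}\|$. This justifies all integrals below.

The spectrum is almost surely simple. Ordered $k$-tuples of distinct real eigenvalues of $g$ then correspond to cosets $uM$ with $u^{-1}gu\in P$. At the point $(I,p)$, the maps $(u,p)\mapsto up$ and $(u,p)\mapsto upu^{-1}$ send a tangent vector $(Y,Vp)$ to $(Y+V)p$ and $(Y+V-pYp^{-1})p$, respectively. The ratio of their Jacobians is therefore
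$$
\big|\det(1-\operatorname{Ad}p)_{\mathfrak{gl}_N/\mathfrak p}\big|=\prod_i|\lambda_i|^{i-N}\cdot\Big|\Delta(\lambda)\prod_i\det(\lambda_i-p')\Big|\,.
$$
Non-real eigenvalues do not affect the sign of $\det(\lambda_i-p')$. Hence the area formula gives, for bounded $\psi$,
\begin{equation}\label{eq_area}
\E\int\psi\,d\sigma_k^S=\int_P\beta(p)\,\psi(\lambda)\prod_i|\lambda_i|^{i-N}\,\Delta(\lambda)\prod_i\det(\lambda_i-p')\,dp\,.
\end{equation}

Next, let $\tau$ be an irreducible finite-dimensional representation of $P$ which depends only on the diagonal blocks, with highest weight $\nu\in\mathbb C^N$. We may assume that $\tau$ is unitary on $M$. We claim that
\begin{equation}\label{eq_casimir}
\int_P\beta(p)\tau(p)\,dp=e^{sc/2}\int_Mq(m)\tau(m)\,dm\,,\qquad c:=\sum_a\big((\nu_a+\rho_a)^2-\rho_a^2\big)\,.
\end{equation}
Consider smooth matrix-valued functions with $\Phi(gp)=\Phi(g)\tau(p)$. Let $v$ be a highest weight vector. Computing $\Omega$ with left-invariant fields gives
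$$
\Omega\Phi v=\Big(\sum_a\nu_a^2+\sum_{a<b}(\nu_a-\nu_b)\Big)\Phi v=c\,\Phi v\,.
$$
Since $v$ is cyclic, $\Omega\Phi=c\Phi$. If $\Phi$ is also an eigenfunction of $\mathcal L$, then \eqref{eq_generator} and It\^o's formula yield $\E\Phi(G_sU)=e^{sc/2}\E\Phi(Q_sU)$. This says that $\int_K\Phi(u)R(u)\,du=0$, where
$$
R(u):=\int_P\beta(up)\tau(p)\,dp-e^{sc/2}\int_Mq(um)\tau(m)\,dm\,.
$$
By the Peter--Weyl theorem, this extends to all continuous $\Phi$ on $K$ with $\Phi(um)=\Phi(u)\tau(m)$. The function $\Phi=R^*$ is of this kind. Thus $R=0$, and $R(I)=0$ is \eqref{eq_casimir}.

Finally take $\psi(\lambda)=\psi_0(\sgn\lambda)\prod_i|\lambda_i|^{\alpha_i}$ in \eqref{eq_area}, with $\psi_0$ a character of $\{\pm1\}^k$ and $\alpha\in\ii\R^k$, and insert \eqref{eq_laplace}. The term $\bj$ is $\sgn(\bj)$ times the trace of a representation $\tau$ with
$$
\nu+\rho=(\alpha_1+\rho_{j_1},\dots,\alpha_k+\rho_{j_k},\rho_{j'_1},\dots,\rho_{j'_{N-k}})\,.
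$$
For this weight, $e^{sc/2}=\prod_i\int e^{\alpha_ix}\gamma_s(x-s\rho_{j_i})\,dx$. The lemma follows from \eqref{eq_casimir} by Fourier inversion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_exact}]
The measures $\E\sigma_k^S$, $k\le N$, determine the law of a random set $S$ with at most $N$ points. Indeed, on decreasing tuples $\E\sigma_k^S$ is the law of $S$ on the event $|S|=k$ plus a contribution from $|S|>k$, so we can use downward induction on $k$.

Let $S_r$ be the set of positions of the living particles at time $r$. Let $\psi$ be a smooth antisymmetric test function, and let $\psi_r$ be its image under the semigroup of $k$ independent particles at time $s-r$. The process $\int\psi_r\,d\sigma_k^{S_r}$ evolves as a martingale between collisions. It is also continuous at a collision. Terms containing both colliding particles vanish by antisymmetry, terms containing exactly one of them cancel in pairs, and all other terms keep their sign. Thus, given $\varepsilon$, the measure $\E\sigma_k^{S_s}$ arises from $\sigma_k^{S_0}$ by letting the particles move without interaction.

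At time $0$ we have $\sgn(y_a-y_b)=\varepsilon_a$ for $a<b$. So the sign of the tuple $\bj$ in $\sigma_k^{S_0}$ is
$$
\sgn\frac{\Delta(y_{\bj},y_{\bj'})}{\Delta(y_{\bj'})}=\sgn(\bj)\prod_i\varepsilon_{j_i}^{N-j_i}\prod_l\varepsilon_{j'_l}^{\mu_l}\,,\qquad\mu=\mu(\bj)\,.
$$
The mean of the last product is $1$ if all parts of $\mu$ are even, and $0$ otherwise. This is also the value of $\int_{\Or(N-k)}\ch_\mu(H)\,dH$, see \cite{Mac} Section VII.3. We therefore obtain the density of Lemma \ref{lem_reduction} with $q=1$.

For $\SO(N)$ we have $q=1+\det$, and the signs carry the weight $1+\prod_a\varepsilon_a$. The two sides agree again, since $\det\cdot\ch_\mu=\ch_{\mu+(1,\dots,1)}$.
\end{proof}

We record how $\sigma_k^S$ counts points. Give the points of $S$ the alternating weights $+1,-1,\dots$, starting from the largest. For even $k$, the sign of a decreasing tuple is $(-1)^{k/2}$ times the product of its weights. Expanding the product of $1+z\cdot\text{weight}$ over the points in an interval $J$ gives
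\begin{equation}\label{eq_count}
\sigma_k^S\big(\{\lambda\in J^k:\lambda_1>\dots>\lambda_k\}\big)=\binom{\lfloor|S\cap J|/2\rfloor}{k/2}\,.
\end{equation}
With $\theta(a):=(-1)^{|S\cap(a,\infty)|}$ and $a_0>\dots>a_k$, we also have
\begin{equation}\label{eq_spin}
(-4)^{k/2}\,\sigma_k^S\Big(\prod_{i=1}^k(a_i,a_{i-1}]\Big)=\prod_{i=1}^k\big(\theta(a_{i-1})-\theta(a_i)\big)\,.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor_long}]
(1) The initial sign of a decreasing pair of positive particles is $-1$ to the number of positive particles between them. It has mean zero unless the indices are adjacent. By \eqref{eq_count}, the number $n$ of positive eigenvalues thus satisfies $\E\lfloor n/2\rfloor=\frac14(N-1)\erf(\sqrt s/2)$. The parity of $n$ is uniform, and the negative eigenvalues contribute equally.

(2) Splitting $Z$ into its symmetric and antisymmetric parts splits the generator of $G$ into $\frac14\mathcal L$ and the generator of a process $G'$. The law of $G'$ is invariant under orthogonal conjugation, so the two semigroups commute. Hence $G_s$ has the law of $G'_sQ_{s/2}$ with independent factors, and $G_sU$ has the law of $G'_sU$ for $U$ Haar distributed in $\SO(N)$. By \cite{Me}, the total variation distance between $Q_{s/2}$ and $U$ tends to zero if $Ns/\log N\to\infty$.

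(3) By (2) we have to count annihilations. Let $A_j$ be the event that the paths $y_j$ and $y_{j+1}$ meet. Conditioning on the product of the signs leaves the joint law of $A_1,\dots,A_{N-2}$ unchanged, and $\PP(A_{N-1})\to0$, so we may ignore it. We have
$$
N\PP(A_j)=\tfrac N2\erfc(\sqrt s/2)\longrightarrow e^{-u/4}/(2\sqrt\pi)\,.
$$
The probability that two paths with non-adjacent indices meet is $O(Ne^{-s})$. The events $A_j$ and $A_{j+1}$ are monotone in $B_{j+1}$ in opposite directions, so Harris' inequality gives $\PP(A_j\cap A_{j+1})\le\PP(A_j)^2$. Thus the number of annihilations equals $\sum_j1_{A_j}$ with probability tending to one. The $A_j$ are $1$-dependent, and the Chen--Stein bound gives the Poisson limit.
\end{proof}

We turn to $s=t/N$. The positive eigenvalues of $-G_s$ are the moduli of the negative eigenvalues of $G_s$, so both signs are covered by $U=\pm I$. Put
$$
D(a,b):=\frac{a-b}{4}\int_0^\infty\varphi(a+u)\varphi(b+u)\,du\,,\qquad w(a,b):=e^{-c(a-b)^2-c(a^+)^2-c(b^+)^2}\,.
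$$
From now on $c,C>0$ denote constants which do not depend on $N$. We postpone the proof of the following consequence of Theorem \ref{thm_formula}.

\begin{lemma}\label{lem_asymptotics}
Let $U=I$ and $t>0$, or $U=-I$ and $t>4$. Let $E=E_\pm$, $\kappa=\kappa_\pm$ and $h:=(\kappa N)^{-1/2}$. Fix an even $k$ and $m\in\mathbb N$. Then, uniformly for $x_i=E+h\xi_i\ge-E/2$,
$$
h^k\sigma_k(x)=\Pf[D(\xi_i,\xi_j)]+O\Big(h\sum_{\varpi}\prod_{\{i,j\}\in\varpi}w(\xi_i,\xi_j)\Big)+O\Big(h^m\prod_ie^{-c(\xi_i^+)^2}\Big)\,,
$$
where $\varpi$ runs over the pairings of $\{1,\dots,k\}$.
\end{lemma}

If both arguments are shifted to $-\infty$, then $D(a,b)$ tends to
$$
D_{\rm bulk}(a,b):=\frac{a-b}{8\sqrt\pi}\,e^{-(a-b)^2/4}\,.
$$

\begin{proof}[Proof of Theorem \ref{thm_global}(1)]
By the symmetry $x\mapsto-x$ we may assume $J\subset[0,\infty)$. Let $Y:=\lfloor n_\pm(J)/2\rfloor$ and $\ell:=|J\cap[0,E]|/(4\sqrt\pi)$. Since $\int_0^\infty D_{\rm bulk}(a,0)\,da=1/(4\sqrt\pi)$, formula \eqref{eq_count} and Lemma \ref{lem_asymptotics} with $k=2$ give $h\E Y\to\ell$.

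For $k=4$ we integrate over $\xi_1>\dots>\xi_4$. The pairings $\{13\}\{24\}$ and $\{14\}\{23\}$ keep all four variables close together and contribute $O(h^{-1})$. The pairing $\{12\}\{34\}$ gives $h^2\E\binom Y2\to\ell^2/2$. Hence $hY\to\ell$ in $L^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_local}]
By symmetry we may assume $x_0\ge0$. In the bulk case $D$ now stands for $D_{\rm bulk}$. In the edge case we also allow the argument $+\infty$ in $F$ and $\theta$. The Karlin--McGregor formula gives
$$
1-F_{\rm edge}(a,b)=\iint_{u<\min(v,0)}\big(\varphi(u-b)\varphi(v-a)-\varphi(u-a)\varphi(v-b)\big)\,du\,dv\,.
$$
In both cases we find $\partial_a\partial_bF=-4D$.

Let $F_k$ be the Pfaffian in \eqref{eq_parity}. It satisfies $\partial_1\cdots\partial_kF_k=(-4)^{k/2}\Pf[D]$. It reduces to $F_{k-2}$ if two neighboring arguments coincide, because $F(a,a)=1$. It tends to zero as $a_k\to-\infty$. Define $\theta$ from $\Xi_N$ and put
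$$
d_k(a_1,\dots,a_k):=\E\big[\theta(a_1)\cdots\theta(a_k)\big]-F_k(a_1,\dots,a_k)\,.
$$
We show $d_k\to0$ pointwise by induction on even $k$, starting from $d_0=0$.

By \eqref{eq_spin} and Lemma \ref{lem_asymptotics}, the alternating sum of $d_k$ over the corners of the box $\prod_i(a_i,a_{i-1}]$ tends to zero. At corners with two equal coordinates, $d_k$ equals a value of $d_{k-2}$. The induction hypothesis therefore gives
\begin{equation}\label{eq_cocycle}
\sum_{i=0}^k(-1)^id_k(a_0,\dots,\widehat{a_i},\dots,a_k)\longrightarrow0\,.
\end{equation}
Any subsequence has a further subsequence along which $d_2(a,b)$ converges for all integers $0\ge a\ge b$, and we work along the latter. By \eqref{eq_cocycle} for $k=2$, the limit has the form $g(b)-g(a)$ with bounded $g$. Choose negative integers $b_1>b_2>\cdots$ with gaps tending to infinity such that $g(b_l)$ converges. Then $\lim_N\E[\theta(b_l)\theta(b_{l'})]$ tends to zero as $l'>l\to\infty$. Consequently
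$$
\lim_{L\to\infty}\lim_{N\to\infty}\E\Big[\Big(\frac1L\sum_{l=L+1}^{2L}\theta(b_l)\Big)^2\Big]=0\,.
$$
Now average \eqref{eq_cocycle} over $a_k\in\{b_{L+1},\dots,b_{2L}\}$. By the Cauchy--Schwarz inequality and the decay of $F_k$, all terms containing $a_k$ vanish as first $N\to\infty$ and then $L\to\infty$. This leaves $d_k(a_0,\dots,a_{k-1})\to0$.

Thus the parities of $\Xi_N$ on finitely many intervals converge jointly to those of $\Xi$. By \eqref{eq_count} and Lemma \ref{lem_asymptotics}, we have $\PP(\Xi_N(J)\ge2)\le C|J|^2$ for intervals $J$ in a fixed compact set. At the edge we also have $\limsup_N\PP(\Xi_N((a,\infty))\ge2)\to0$ as $a\to\infty$. So, outside an event of arbitrarily small probability, the number of points in an interval is the number of odd cells in a sufficiently fine partition. The same is true for the simple process $\Xi$. Hence the counts converge jointly, including the counts of half-lines $(a,\infty)$ in the edge case.
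\end{proof}

It remains to prove the exact formula and to analyze it.

\begin{proof}[Proof of Theorem \ref{thm_formula}]
Conjugating $U$ by an independent Haar matrix does not change the law of the spectrum, so Lemma \ref{lem_reduction} applies. Let $\mathcal H$ be the linear map which sends $e^{px}$ to $\gamma_s(x-sp)$ in each variable. By \eqref{eq_laplace},
$$
\sigma_k=2^{-k}\,\mathcal H\Big[\prod_{i<j}2\sinh\frac{x_i-x_j}2\int_{\Or(N-k)}q(\diag(I_k,H))\prod_i\chi_H(x_i)\,dH\Big]\,.
$$
Let $T_i$ be the shift $x_i\mapsto x_i+s$. Then $\mathcal H$ turns multiplication by $2\sinh\frac{x_i+x_j}2$ into the operator $\nabla_{ij}:=(T_iT_j)^{-1/2}-(T_iT_j)^{1/2}$. Writing $X:=2\cosh x$, and later $Y:=2\cosh y$, we get
\begin{equation}\label{eq_W}
\prod_{i<j}\nabla_{ij}\,\sigma_k=2^{-k}\mathcal HW\,,\qquad W(x):=\Delta(X)\int_{\Or(N-k)}q(\diag(I_k,H))\prod_i\chi_H(x_i)\,dH\,.
\end{equation}
Since $\sigma_k$ is a finite sum of Gaussians, $\nabla_{ij}$ is inverted by $\sum_{n\in\mathbb N_0+1/2}(T_iT_j)^n$. So we have to prove
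\begin{equation}\label{eq_HW}
\mathcal HW=\det[\nabla^k\Psi_r(x_i)]\,.
\end{equation}

{\it Step 1: The heat kernel.} Let $n:=\lfloor N/2\rfloor$ and $\ell_m:=m+N/2-n$. Put $\omega(x):=1$ for even $N$. For odd $N$ put $\omega(x):=2\sinh(x/2)$ if $\det U=1$, and $\omega(x):=2\cosh(x/2)$ otherwise. Define $\iota=\pm1$ by $\omega(-x)=\iota\,\omega(x)$.

A matrix $H$ in the component of $U$ has $\chi_H(x)=\omega(x)\prod_{b=1}^n(X-u_b)$ with $u_b\in[-2,2]$. Let $\mathsf w$ be the image of $|\omega(\ii\vartheta)|^2d\vartheta/(2\pi)$ on $[0,\pi]$ under $2\cos\vartheta$. Its monic orthogonal polynomials $P_m$ have squared norms $h_m=1$, except that $h_0=\frac12$ for even $N$. They satisfy
\begin{equation}\label{eq_cheb}
\frac{\omega(x)P_m(X)}{h_m}=e^{\ell_mx}+\iota e^{-\ell_mx}\,,\qquad
\mathcal C(x,y):=\frac{\omega(x)}{\omega(y)}\frac{2\sinh y}{Y-X}=\sum_{m\ge0}e^{-\ell_my}\omega(x)P_m(X)\,,
\end{equation}
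where the series converges for $\re y>|\re x|$.

By Weyl's integration formula, the normalized invariant measure on the component gives $u$ the law $(n!\prod_{a<n}h_a)^{-1}\Delta(u)^2\,\mathsf w^{\otimes n}(du)$. By Weyl's character formula, the functions $\det[P_{m_a}(u_b)]/\Delta(u)$ with $m_0<\dots<m_{n-1}$ form an orthogonal basis of eigenfunctions of $\mathcal L$, with eigenvalues $-\sum_{a<n}(\ell_{m_a}^2-\ell_a^2)$.

Both sides of \eqref{eq_HW} are continuous in $U$, so we may assume that the parameters $u_1^0,\dots,u_n^0$ of $U$ are distinct. By the Cauchy--Binet formula, $q$ is then a constant multiple of
\begin{equation}\label{eq_km}
\det\Big[\sum_me^{-s\ell_m^2/2}P_m(u^0_a)P_m(u_b)/h_m\Big]\Big/\Delta(u)
\end{equation}
on the component of $U$, and zero elsewhere. Let $\varrho_m$ be the remainder of $P_m$ modulo $\Pi(X):=\prod_a(X-u_a^0)$. Let $R_m$ be the image of $\varrho_m$ under the linear map $P_a\mapsto e^{s\ell_a^2/2}P_a$. Define entire functions $\phi_0,\dots,\phi_{n-1}$ by
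$$
L(X,u):=\sum_{m\ge0}e^{-s\ell_m^2/2}R_m(X)\frac{P_m(u)}{h_m}=\sum_{a<n}P_a(X)\frac{\phi_a(u)}{h_a}\,.
$$
By Lagrange interpolation, the $\phi_a$ lie in the span of the $n$ functions in \eqref{eq_km}. Since $\varrho_m=P_m$ for $m<n$, we have $\int\phi_aP_b\,d\mathsf w=h_a\delta_{ab}$ for $a,b<n$. Andr\'eief's identity fixes the normalization, and we obtain
$$
q/2=\det[\phi_a(u_b)]\big/\det[P_a(u_b)]\,.
$$

{\it Step 2: Integration over $H$.} Write $k=2p$ and $n':=n-p\ge1$. The matrix $\diag(I_k,H)$ has $p$ parameters equal to $2$ and $n'$ further parameters $u'$. The factor $2$ in $q$ cancels the mass $\frac12$ of the relevant component of $\Or(N-k)$. We first replace the parameters $2$ by distinct numbers $Y_c=2\cosh y_c$ with $y_c>0$, $c=1,\dots,p$, and call the result $W(x;y)$. The undetermined signs below depend only on $N$, $k$ and $\omega$.

Let $z$ run through the $n+p$ variables $(X,u')$. The Cauchy--Vandermonde determinant is
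$$
\det\Big[P_0(z),\dots,P_{n-1}(z),\frac1{Y_1-z},\dots,\frac1{Y_p-z}\Big]=\pm\frac{\Delta(Y)\Delta(X,u')}{\prod_{c,z}(Y_c-z)}\,.
$$
We integrate its product with $\det[\phi_a(Y_c),\phi_a(u'_b)]$ over $u'$. Andr\'eief's identity with fixed rows and columns, see \cite{KG}, gives
$$
W(x;y)=\pm\frac{\prod_i\omega(x_i)\prod_{i,c}(Y_c-X_i)}{\Delta(Y)^2\prod_{a<n'}h_a}\,
\det\begin{pmatrix}h_a\delta_{ab}&\int\frac{\phi_a(u)}{Y_c-u}\,\mathsf w(du)&\phi_a(Y_c)\\[1mm] P_b(X_i)&\frac1{Y_c-X_i}&0\end{pmatrix}.
$$
Take the Schur complement of the upper left block. The factors $h_a$ cancel because $n'\ge1$. After multiplying row $i$ by $\omega(x_i)$, the two groups of columns become, by \eqref{eq_cheb},
$$
\frac{\omega(y_c)}{2\sinh y_c}\,\mathcal K(x_i,y_c)\qquad\text{and}\qquad-\omega(x_i)L(X_i,Y_c)\,,
$$
where
$$
\mathcal K(x,y):=\mathcal C(x,y)-\sum_{m\ge0}e^{-\ell_my-s\ell_m^2/2}\omega(x)R_m(X)\,.
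$$
The last series is entire in $y$. Since $\mathcal C(x,-y)=-\iota\,\mathcal C(x,y)$, we have
$$
\mathcal K(x,-y)+\iota\,\mathcal K(x,y)=-\omega(x)\omega(y)L(X,Y)\,.
$$
Therefore
$$
W(x;y)=\pm\frac{\prod_{i,c}(Y_c-X_i)}{\Delta(Y)^2\prod_c2\sinh y_c}\det\big[\mathcal K(x_i,y_c),\ \mathcal K(x_i,-y_c)\big]\,.
$$
As $y\to0$, the denominator is asymptotic, up to sign, to the Vandermonde determinant of the $k$ numbers $\pm y_c$. For $x_i\ne0$ we conclude
\begin{equation}\label{eq_Wdet}
W(x)=\det\Big[\big(2\sinh\tfrac{x_i}2\big)^k\,\frac{\partial_y^r\mathcal K(x_i,0)}{r!}\Big]_{1\le i\le k,\ 0\le r<k}\,.
\end{equation}
To see that the sign is $+$, let $s\to\infty$. Then $q/2\to1$ and
$$
\mathcal K(x,y)\longrightarrow\frac{e^{\ell_n(x-y)}}{1-e^{x-y}}+\iota\,\frac{e^{-\ell_n(x+y)}}{1-e^{-x-y}}\,.
$$
The second summand contributes only negative powers of $e^{x_i}$ to \eqref{eq_Wdet}. By Cauchy's determinant, the first summand alone gives $\Delta(e^x)\prod_ie^{(N-k)x_i/2}$. This has the same leading monomial as $W$ in \eqref{eq_W}.

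{\it Step 3: Application of $\mathcal H$.} For $r<k$, the series $\sum_m\ell_m^re^{\pm\ell_mx}$ are expansions of rational functions with denominator $(1-e^{\pm x})^{r+1}$. They become finite sums after multiplication by $(2\sinh\frac x2)^k$. So we may insert the series \eqref{eq_cheb} for $\mathcal C$ and apply $\mathcal H$ term by term, the resulting Gaussian series being absolutely convergent. We have $\mathcal H[\omega P_m]=e^{-s\ell_m^2/2}\gamma_s\omega P_m$ and $\mathcal H[\omega R_m]=\gamma_s\omega\varrho_m$. Hence column $r$ of \eqref{eq_Wdet} is mapped to
\begin{equation}\label{eq_column}
\nabla^k\sum_{m\ge0}\frac{(-\ell_m)^r}{r!}\,e^{-s\ell_m^2/2}\,\gamma_s(x)\,\omega(x)(P_m-\varrho_m)(X)\,.
\end{equation}
The polynomial which interpolates $1/(Y-X)$ at the zeros of $\Pi$ is $(1-\Pi(X)/\Pi(Y))/(Y-X)$. Thus, for $\re y>|\re x|$,
$$
\sum_me^{-\ell_my}\omega(x)(P_m-\varrho_m)(X)=\frac{\sinh y}{\cosh y-\cosh x}\,\frac{\chi_U(x)}{\chi_U(y)}\,.
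$$
Moreover,
$$
\int_{\re y=b}e^{-\ell y+y^2/(2s)}\Big(\frac{E-y}s\Big)^r\frac{dy}{\ii\sqrt{2\pi s}}=e^{-s\ell^2/2}\big((-\ell)^r+\text{lower powers of }\ell\big)\,.
$$
So $\nabla^k\Psi_r$ equals \eqref{eq_column} plus a linear combination of the preceding columns. This proves \eqref{eq_HW}.
\end{proof}

For $U=\pm I$ and $s=t/N$ we have $f=e^{NV}$ on $\re y>0$, where
$$
V(y)=-\frac{y^2}{2t}+\log\big(2\sinh\tfrac y2\big)\qquad\text{or}\qquad V(y)=-\frac{y^2}{2t}+\log\big(2\cosh\tfrac y2\big)\,,
$$
respectively. We will use two facts about the integral \eqref{eq_Psi}.

\smallskip
(a) Regard $V$ as a function of $u=y^2$. By the product formulas for $\sinh$ and $\cosh$, it has negative second derivative for $u>0$, and in the second case even for $u>-\pi^2$. Also, $\re V$ increases with $|\im u|$ when $\re u$ is fixed. Along a hyperbola $\re y^2=\text{const}$ it grows linearly in $|y|$. The integrand decays exponentially at infinity between such a hyperbola and the line $\re y=b$, so the contour can be moved accordingly.

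\smallskip
(b) We have $\frac{\sinh y}{\cosh y-\cosh x}=\frac12\coth\frac{y-x}2+\frac12\coth\frac{y+x}2$. The residue of the integrand at $y=x+2\pi\ii l$ is a constant times $e^{2\pi\ii lx/s}(E-x-2\pi\ii l)^r$, which is annihilated by $\nabla^k$ for $r<k$. The expression $\nabla^k\Psi_r(x)$ involves $k+1$ arguments, and hence a cluster of $k+1$ poles for each $l$. Moving the contour across an entire cluster does not change its value.

\begin{proof}[Proof of Lemma \ref{lem_asymptotics}]
{\it Step 1: The entries.} We have $V'(E)=0$ and $V''(E)=-\kappa$, and $|f|$ is even on $\R$. By (a), $\kappa>0$ and
$$
|f(x)|\le f(E)e^{-c\xi^2}\qquad\text{for }x=E+h\xi\ge-2E/3\,.
$$
Fix a small $v_0>0$. Let $\Gamma$ be the segment $E+\ii[-v_0,v_0]$, continued at both ends along the hyperbola $\re y^2=E^2-v_0^2$. By (a), we have $\re V(y)-V(E)\ge c\min(|y-E|^2,|y-E|)$ on $\Gamma$. Since $|V'(y)|\le C|y-E|$ near $\Gamma$, it follows that
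$$
|f(E)/f(y)|\le Ce^{-c|\eta|}\qquad\text{for }y=E+h\eta\text{ within distance }2h\text{ of }\Gamma\,.
$$
Given $x\ge-E/2$, modify $\Gamma$ along circular arcs so that it avoids the discs of radius $h$ around $x+2\pi\ii\mathbb Z$. By (b), we may use this contour for all terms of $\nabla^k\Psi_r(x)$. The bounds above show that the range $|\xi|\ge N^{1/20}$, and the part $|\eta|\ge2N^{1/20}$ of the contour, contribute $O(h^me^{-c\xi^2})$ for every $m$.

In the remaining range we use $N=1/(\kappa h^2)$ and expand in powers of $h$:
$$
\frac{f(x)}{f(y)}\,\frac{h\sinh y}{\cosh y-\cosh x}=\frac{e^{(\eta^2-\xi^2)/2}}{\eta-\xi}\Big(1+\sum_{l=1}^{m-1}h^lp_l(\xi,\eta)+O\big(h^m(1+|\xi|+|\eta|)^{3m}\big)\Big)\,.
$$
The $p_l$ are polynomials. They are divisible by $\eta-\xi$, because the residue of the left side at $\eta=\xi$ is exactly $1$. Each of them therefore contributes a polynomial multiple of $\varphi(\xi)$ to the integral. Up to a residue which is annihilated by $\nabla^k$, the leading term contributes $s^{-r-1}(-h)^rJ_r(\xi)$, where
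\begin{equation}\label{eq_J}
J_r(\xi):=\frac1{2\pi\ii}\int_{\re\eta>\re\xi}e^{(\eta^2-\xi^2)/2}\,\frac{\eta^r}{r!}\,\frac{d\eta}{\eta-\xi}=\int_0^\infty\frac{\mathrm{He}_r(u)}{r!}\,\varphi(\xi-u)\,du\,.
\end{equation}
Here $\mathrm{He}_r$ is the monic Hermite polynomial, and we used $(\eta-\xi)^{-1}=\int_0^\infty e^{-u(\eta-\xi)}du$. Thus $J_r^{(k)}$ equals $\varphi^{(k-1-r)}$ plus a combination of the $\varphi^{(k-1-r')}$ with $r'<r$.

In the variable $\xi$, the operator $\nabla$ has step $\delta:=s/h=t\kappa h$. We expand it by Taylor's formula. As $m$ is arbitrary, we arrive at
$$
\nabla^k\Psi_r(E+h\xi)=(-1)^rh^{-1}\delta^{k-1-r}\big(A_r(\partial)\varphi(\xi)+O(h^me^{-c\xi^2})\big)\,.
$$
The $A_r$ are polynomials whose degree is bounded in terms of $k$ and $m$. They satisfy $\det[A_r(z_i)]=\Delta(z)+O(h)$ coefficientwise.

{\it Step 2: The summation.} The polynomial $\det[A_r(z_i)]$ is antisymmetric. Hence it equals $\Delta(z)\Sigma(z)$ for a polynomial $\Sigma=1+O(h)$ of bounded degree, and
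$$
h^k\det[\nabla^k\Psi_r(x_i)]=\prod_{i<j}\delta(\partial_j-\partial_i)\;\Sigma(\partial)\prod_i\varphi(\xi_i)+O(h^me^{-c|\xi|^2})\,.
$$
Write $z=2\sinh(z/2)\cdot\frac z{2\sinh(z/2)}$ for $z=\delta(\partial_j-\partial_i)$, and replace the second factor by a Taylor polynomial of high order. This replaces $\delta(\partial_j-\partial_i)$ by $(T_j/T_i)^{1/2}-(T_i/T_j)^{1/2}$. It changes $\Sigma$ into another polynomial of the same kind and leaves the form of the error unchanged.

Now apply the sum of Theorem \ref{thm_formula}, that is, the operator $\prod_{i<j}(T_iT_j)^{1/2}(1-T_iT_j)^{-1}$. It evaluates the last identity only at points with $x_i\ge-E/2$. Each $n_{ij}$ takes $O(N)$ values before the Gaussian decay sets in. So the errors sum to $O(h^mN^{k^2}\prod_ie^{-c(\xi_i^+)^2})$, and we increase $m$ accordingly.

For the main term we use Schur's Pfaffian identity in the form \cite{St}
$$
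\prod_{i<j}\frac{T_j-T_i}{1-T_iT_j}=\Pf\Big[\frac{T_j-T_i}{1-T_iT_j}\Big]\,,
$$
read as an identity of power series. Including the factor $2^{-k}$, the main term becomes $\Sigma(\partial)\Pf[D_\delta(\xi_i,\xi_j)]$ with
$$
D_\delta(a,b):=\frac14\sum_{l\ge0}\big(\varphi(a+l\delta)\varphi(b+(l+1)\delta)-\varphi(a+(l+1)\delta)\varphi(b+l\delta)\big)\,.
$$
Comparison of this sum with an integral gives $D_\delta=D+O(\delta w)$, and each derivative of $D_\delta$ is $O(w)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_global}(2) and (3)]
We apply Theorem \ref{thm_formula} with $U=-I$, $k=2$ and $E=0$. Here
$$
V(y)-V(0)=-\Big(\frac1t-\frac14\Big)\frac{y^2}2-\frac{y^4}{192}+O(y^6)\,,
$$
and by (a) the unique real maximum of $V$ is at $0$. For $t=4$ let $h:=N^{-1/4}$ and $v_0:=0$. For $t<4$ let $h:=((\frac1t-\frac14)N)^{-1/2}$, and let $v_0>0$ be small.

Suppose that $|\nabla^2\Psi_r(h\xi)|\le a_re^{-c\xi^2}$ on $\R$ for $r=0,1$. Theorem \ref{thm_formula} then gives $|\sigma_2(h\xi)|\le C(h/s)a_0a_1e^{-c|\xi|^2}$ for $\xi_1+\xi_2\ge0$. By the symmetry $x\mapsto-x$, this holds everywhere. Since $\det G_s>0$, the number $n_-$ is even, and \eqref{eq_count} yields
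\begin{equation}\label{eq_mean}
\E n_-\le Ca_0a_1h^3/s\,.
\end{equation}

The functions $\Psi_r$ are even, so let $x=h\xi\ge0$. Let $\Gamma$ be the segment $h+\ii[-v_0,v_0]$, continued along $\re y^2=h^2-v_0^2$. Modify it so that it avoids the discs of radius $h/4$ around $x+2\pi\ii\mathbb Z$. The expansion of $V$ and (a) give
$$
|f(0)/f(y)|\le Ce^{-c|y|/h}\ \text{ on this contour}\,,\qquad |f(x')/f(0)|\le Ce^{-c\xi^2}\ \text{ for }x'\in\mathbb C,\ |x'-x|\le h/8\,.
$$
The kernel in (b) is $O(1/h)$ there. So the integral \eqref{eq_Psi} over this contour is holomorphic in $x'$ and of order $s^{-r-1}h^re^{-c\xi^2}$. By (b) and Cauchy's estimate, we may take $a_r=Cs^{-r-1}h^r(s/h)^2$. Now \eqref{eq_mean} proves (2).

Let $t<4$, and let $v_*\in(0,\pi)$ be the maximizer in the definition of $\mathcal I(t)$. For $r=0$ the integrand, including $dy$, is a meromorphic differential in $u=y^2$. We can therefore move the contour to the line $\re u=-v_*^2$, which lies to the right of the zeros of $f$. The pole $u=x^2$ contributes the constant $1/s$. The clusters with $l\ne0$ come close to this line only if $x\ge\pi$, and we avoid them as before. By (a), we have $\re V\ge V(0)+\mathcal I(t)$ on the line, with linear growth in $|y|$. So we may take $a_0=N^Ce^{-N\mathcal I(t)}$, and \eqref{eq_mean} gives the upper bound in (3).

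For the lower bound let $\xi\in\mathbb C$ with $|\xi|\le\frac12$. The point $u=-v_*^2$ is a non-degenerate saddle at which the amplitude does not vanish. Laplace's method gives, uniformly in $\xi$,
$$
\Psi_0(h\xi)-1/s=\alpha_N\big(\varphi(\xi)+o(1)\big)\,,\qquad|\alpha_N|\asymp N^{1/2}e^{-N\mathcal I(t)}\,.
$$
Dominated convergence on $\Gamma$ gives $s^2h^{-1}\Psi_1(h\xi)\to-J_1(\xi)-J_1(-\xi)$. By \eqref{eq_J}, this limit has second derivative $-2\varphi$. Since $\varphi''$ and $\varphi$ are linearly independent, \eqref{eq_W} and \eqref{eq_HW} show that $\|\nabla_{12}\sigma_2\|_{L^1}\ge N^{-C}e^{-N\mathcal I(t)}$. On the other hand,
$$
\|\nabla_{12}\sigma_2\|_{L^1}\le2\|\sigma_2\|_{L^1}\le2N^2\,\PP(n_->0)\,.
$$
This completes the proof.
\end{proof}

\end{document}
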